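# Local assurance regions and the monotonicity of closest-target efficiency measures

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficiency measure based on closest targets can rank a decision making unit below one that it dominates. Assurance regions and extended facets are known to be sufficient for preventing this. We give a necessary and sufficient condition. On a polyhedral production possibility set, the closest-target slacks-based measure (SBM) is monotonic for all weights if and only if, on each edge, an assurance region holds among the variables that vary along that edge. The same condition governs the BRWZ, Russell graph and least-distance measures, and it implies monotonicity when the data contain zeros. Under constant returns to scale with positive data and full-dimensional assurance regions, it shows that the assumptions of Hori and Sekitani are necessary on every data set. For positive data the condition can be tested in polynomial time, whereas testing one fixed measure is coNP-hard. When it holds, closest targets are found by a number of linear programs that does not depend on the number of units.

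## 1. Introduction

Data envelopment analysis (DEA) gives each decision making unit (DMU) an efficiency score and a target in a production possibility set (PPS). The standard sets are the CCR set of Charnes et al. (1978), with constant returns to scale (CRS), and the BCC set of Banker et al. (1984), with variable returns to scale (VRS). Knowledge of the production process is added through an assurance region (AR) for the multipliers (Thompson et al., 1986), or dually through production trade-offs (Podinovski, 2004).

Two requirements on a DEA model are in tension. The score should be monotonic, so that a better activity never receives a lower score (Färe and Lovell, 1978). The target should be strongly efficient and as close to the DMU as possible (Aparicio et al., 2007). The slacks-based measure (SBM) of Tone (2001) meets only the first requirement. The least-distance measures of Briec (1999) are weakly monotonic, but their targets may be only weakly efficient. For strongly efficient closest targets, Ando et al. (2012) and Fukuyama et al. (2014b) gave counterexamples to monotonicity.

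Later studies found settings in which the tension disappears. Aparicio and Pastor (2014) and Sekitani and Zhao (2023) extended the efficient facets, Fukuyama et al. (2014a) added substitution directions, and Ando et al. (2017) treated several special classes of models. Hori and Sekitani (2024) studied the SBM and the BRWZ measure (Brockett et al., 1997) under an AR that makes the weakly and strongly efficient frontiers coincide. Hori and Sekitani (2026) used this coincidence for the Russell graph measure. These results give sufficient conditions for particular measures. Halická et al. (2023) asked which technologies make path-based models strictly monotonic, but to our knowledge no necessary and sufficient condition is known for closest targets.

We provide such a condition, which we call *local assurance* (Theorem 1). It depends only on the edges of the PPS and is the same for all the standard families of measures. We use it to prove converses to the AR approach (Theorems 3 and 4). We also show that, with at least three outputs, the ordinary closest-target SBM fails on every generic CCR data set with two or more efficient DMUs (Theorem 5). Finally, we determine the complexity of checking the condition and of computing targets under it (Theorems 6–8).

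Section 2 introduces the models. Section 3 states the characterization, Section 4 applies it to ARs, and Section 5 deals with computation. Section 6 gives an example, and Section 7 concludes. All proofs are in the appendices.

## 2. Preliminary

Consider $m\ge1$ inputs and $s\ge1$ outputs, indexed together by $N=\{1,\dots,m+s\}$. We write an activity as $z=(-x,y)$, so that larger is better in every coordinate. Let $\Omega=\mathbb R^m_-\times\mathbb R^s_+$, with interior $\Omega^\circ$.

For $S\subseteq N$, let $\bar S=N\setminus S$. The subvector of $z$ on $S$ is $z_S$, while $z^S\in\mathbb R^N$ equals $z$ on $S$ and $0$ elsewhere. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum, and $e_k$ is a unit vector.

A *PPS* is a polyhedron $T\subseteq\Omega$ with the following properties.

- **(T1)** If $z\in T$, $z'\in\Omega$ and $z'\le z$, then $z'\in T$.
- **(T2)** The set $\{b\in T\mid b\ge z\}$ is bounded for each $z\in T$.
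- **(T3)** The set $T^\circ:=T\cap\Omega^\circ$ is nonempty.

The strongly efficient frontier $\partial^s(T)$ is the set of maximal points of $T$, which we call *efficient*. The weakly efficient frontier $\partial^w(T)$ consists of the $z\in T$ for which no $b\in T$ is larger in every coordinate. A *target* of $z$ is an efficient point $b\ge z$.

Observed DMUs $z_1,\dots,z_n\in\Omega^\circ$ and a trade-off matrix $R$ with $K$ columns generate

$$
T=\tilde T\cap\Omega,\qquad \tilde T=\Big\{\sum_j\lambda_jz_j+R\pi-\mu\ \Big|\ \lambda\in\Lambda,\ \pi\ge0,\ \mu\ge0\Big\}. \tag{1}
$$

Here $\Lambda=\mathbb R^n_+$ under CRS, and $\Lambda$ is the unit simplex under VRS. We assume (T2). An *AR* is the case $R=\operatorname{diag}(P,Q)$, with multiplier cones

$$
V=\{v\ge0\mid vP\le0\},\qquad U=\{u\ge0\mid uQ\le0\}.
$$

Each cone is assumed to contain a positive vector, which implies (T2). The assumptions of Hori and Sekitani (2024) then read

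$$
V\setminus\{0\}\subseteq\mathbb R^m_{++}\quad\text{and}\quad U\setminus\{0\}\subseteq\mathbb R^s_{++}. \tag{2}
$$

The slack vector $\delta(z,b)$ is either *absolute*, $\delta=b-z\in\mathbb R^N_+$, or *relative*, with $\delta_k=(b_k-z_k)/|z_k|$ and $\delta\in[0,1]^m\times\mathbb R^s_+$. A *score function* $\Phi$ is a continuous nonincreasing function of $\delta$ with $\Phi(0)=1>\Phi(\delta)$ for $\delta\ne0$. It defines the *closest-target measure*

$$
F(z)=\max\{\Phi(\delta(z,b))\mid b\text{ is a target of }z\},\qquad z\in T^\circ .
$$

The SBM, BRWZ and Russell graph families use relative slacks and the score functions

$$
\Phi_S=\frac{1-\sum_i\omega_i\delta_i}{1+\sum_r\omega_r\delta_r},\qquad
\Phi_B=\Big(1-\sum_i\omega_i\delta_i\Big)\Big(1-\sum_r\frac{\omega_r\delta_r}{1+\delta_r}\Big),\qquad
\Phi_R=1-\sum_i\omega_i\delta_i-\sum_r\frac{\omega_r\delta_r}{1+\delta_r}.
$$

The index $i$ runs over inputs and $r$ over outputs. The weights are positive, with $\sum_i\omega_i\le1$ and $\sum_r\omega_r\le1$. The ordinary *max SBM* is $\Phi_S$ with $\omega_i=1/m$ and $\omega_r=1/s$.

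We also consider the least distance without a dominance constraint,

$$
D_{p,\omega}(z)=\min_{b\in\partial^s(T)}\Big(\sum_k\omega_k|b_k-z_k|^p\Big)^{1/p},\qquad 1\le p<\infty,\ \omega>0 .
$$

Here, changing $\omega$ amounts to changing the units of measurement.

The axioms are the usual ones, imposed on $T^\circ$ unless stated otherwise.

- **Indication (I):** $F(z)=1$ if and only if $z\in\partial^s(T)$.
- **Weak monotonicity (WM):** $z'\le z$ implies $F(z')\le F(z)$.
- **Strong monotonicity (SM):** $z'\le z$ and $z'\ne z$ imply $F(z')<F(z)$.

Every closest-target measure satisfies (I).

The intersection with $\Omega$ in (1) matters. Hori and Sekitani (2024) allow targets with negative inputs, and their assertion of (WM) for the max SBM does not hold in that generality. In their Table 2, $(x;y)=(6,20;1,1)$ scores $0.463$ with the target $(6,-1.5;1,1)$. The same target gives the worse activity $(6,40;1,1)$ a score of at least $1-41.5/80>0.481$.

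## 3. A characterization of monotonic closest-target measures

For a multiplier vector $w=(v,u)\ge0$, let $T(w)$ be the face of $T$, possibly empty, on which $wz=uy-vx$ is maximal. An *edge* is a one-dimensional face, bounded or not.

> **Local assurance (LA):** If $w\ge0$ and $T(w)$ contains an edge with direction $g$, then $w$ is either positive throughout $\operatorname{supp}g$ or zero throughout $\operatorname{supp}g$.

The multipliers of an edge form a finitely generated cone. Hence (LA) says that they satisfy ratio bounds $w_k\le\kappa w_l$ for some $\kappa$ and all $k,l\in\operatorname{supp}g$. In other words, an AR holds among the variables that vary along the edge.

**Theorem 1.** *Let $T$ be a PPS. Fix one of the families $\Phi_S,\Phi_B,\Phi_R$ and a number $p\in[1,\infty)$. The following statements are equivalent.*

- *(a) $T$ satisfies (LA).*
- *(b) For all $z\in T$ and $b'\in\partial^s(T)$, there is a $b\in\partial^s(T)$ with $z\le b\le z\vee b'$.*
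- *(c) Every closest-target measure satisfies (WM).*
- *(d) The measures of the chosen family satisfy (WM) for all weights.*
- *(e) The function $-D_{p,\omega}$ satisfies (WM) for all $\omega>0$.*

The proof is in Appendix A.

Statement (b) has a direct meaning in benchmarking. Given any efficient benchmark, a DMU can become efficient by improving only the variables in which it lags behind the benchmark, and without overshooting it. This is a continuous form of the augmentation property of matroids and polymatroids (Edmonds, 1970).

Since $wg=0$ on an edge of $T(w)$, (LA) holds automatically for edges along which at most two variables vary. Polyhedra with only such edges were studied by Fujishige et al. (2004). Thus (LA) covers these as well as the technologies whose two frontiers coincide (Theorem 3).

For relative slacks, we extend $F$ to activities with zeros as in Hori and Sekitani (2024). Only targets that keep the zero entries at zero are admitted, and $\delta_k=0$ for those entries. Let $T^\natural$ be the set of points that have such a target. For absolute slacks, let $T^\natural=T$.

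**Theorem 2.** *Assume (LA). Every closest-target measure is continuous on $T^\circ$ and satisfies (WM) on $T^\natural$.*

*Moreover, let $z'\le z$ be distinct points of $T^\natural$, and let $\delta'$ be the slack vector of an optimal target of $z'$. Suppose that $\Phi(\delta)>\Phi(\delta')$ for all $0\le\delta\le\delta'$ with $\delta\ne\delta'$. For relative slacks, suppose also that $\delta_i'<1$ for all inputs. Then $F(z')<F(z)$.*

The proof is in Appendix A.

Consequently, under (LA), $-D_{p,\omega}$ satisfies (SM). The three ratio families satisfy (SM) unless an optimal target eliminates an input completely. Sekitani and Zhao (2023) showed that this exception is real for the max SBM.

## 4. Necessity of assurance regions

We first determine when the standard technologies satisfy (LA).

**Theorem 3.**

- *(i) A PPS satisfies (LA) if*
$$
\partial^w(T)\cap\Omega^\circ=\partial^s(T)\cap\Omega^\circ . \tag{3}
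$$
- *(ii) Consider (1) under CRS with an AR such that $V$ and $U$ have nonempty interiors. For every positive data set, (LA), (2) and (3) are equivalent. In particular, a CCR set with positive data satisfies (LA) only if $m=s=1$.*
- *(iii) Consider a BCC set with $m+s\ge3$ in which no two DMUs tie in any variable. It satisfies (LA) if and only if one DMU dominates all the others.*

Part (i) includes the extended facet technologies. Part (ii) shows that assumption (2) cannot be weakened, even for a favorable data set.

Theorem 1 lets the weights vary. The next result shows that (2) is also necessary for any single measure that is to be used on all data sets.

**Theorem 4.** *Fix a score function and an AR with $\dim V\ge2$ and $\dim U\ge2$. Under CRS, the closest-target measure satisfies (WM) for every positive data set if and only if (2) holds. Under VRS, it violates (WM) for some positive data set, whether or not (2) holds. Two DMUs suffice for each violation.*

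For the ordinary max SBM, neither the weights nor the data have to be chosen adversarially.

**Theorem 5.** *Consider a CCR set with positive data and $s\ge3$. Suppose that, for each $r=1,2,3$, the ratios $y_{rj}/x_{1j}$, $j=1,\dots,n$, are distinct. The max SBM satisfies (WM) if and only if exactly one DMU is efficient.*

Theorems 3–5 are proved in Appendix B.

## 5. Verification and computation

The set (1) can have exponentially many faces, but (LA) can be checked at the observed DMUs. Let $G_j$ consist of the vectors $z_l-z_j$, the columns of $R$ and, under CRS, the vectors $\pm z_j$. Together with the vectors $-e_k$, they generate $C_j:=\operatorname{cone}(\tilde T-z_j)$. For $g\in G_j$, put

$$
W_{j,g}=\{w\ge0\mid wg=0,\ \ wg'\le0\text{ for all }g'\in G_j\}.
$$

Partition $N$ into *$(j,g)$-classes*, where $k$ and $l$ are in the same class if $w_k=0\Leftrightarrow w_l=0$ for all $w\in W_{j,g}$.

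**Theorem 6.** *Consider (1) under VRS with any $R$, or under CRS with an AR.*

- *(i) (LA) holds if and only if $g^L\in C_j$ for all $j$, all $g\in G_j$ and all $(j,g)$-classes $L$. This can be decided by at most $n(n+K+2)(m+s)^2$ linear programs.*
- *(ii) It is coNP-hard to decide (WM) for the single measure with absolute slacks and $\Phi=1-\sum_k\delta_k$.*

Thus, unless P = NP, no polynomially checkable criterion can treat each measure separately.

Given an ordering of $N$, start from $z$ and improve the variables one at a time, each as far as $T$ permits. We call the final point a *sequential target*. This is the greedy procedure of Edmonds (1970), applied to a PPS.

**Theorem 7.** *Assume (LA), and let $z\in T^\circ$. Every sequential target is a target of $z$. The improvement of a variable depends only on the set of its predecessors, and not on their order. If $\Phi$ is quasi-convex, then $F(z)$ is attained at a sequential target. Hence at most $(m+s)2^{m+s-1}$ linear programs determine $F(z)$ and an optimal target.*

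All three ratio families are quasi-convex. Indeed, $\Phi_S$ is linear-fractional and $\Phi_R$ is convex, while $\Phi_B$ is a nonnegative affine function divided by a weighted harmonic mean, which is concave. When every first step reaches $\partial^s(T)$, Theorem 7 reduces to the $m+s$ linear programs of Hori and Sekitani (2024, 2026).

An ordering is a path from $\emptyset$ to $N$ in the lattice of subsets. The numerator and denominator of $\Phi_S$ are additive along this path. Optimizing their ratio by the method of Megiddo (1979) computes the max SBM in time $2^{O(m+s)}$ times a polynomial in the input size. The exponential factor cannot be avoided.

**Theorem 8.** *Computing the max SBM is NP-hard on VRS sets with an AR that satisfy (LA), even if $n=m=1$. Under the exponential time hypothesis, it cannot be done in time $2^{o(m+s)}$ times a polynomial.*

Theorems 6–8 are proved in Appendix C.

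## 6. An illustrative example

Consider the BCC set of four DMUs with the common input $x=1$ and the outputs

$$
A=(7,1,1),\quad B=(1,7,1),\quad C=(1,1,7),\quad D=(t,t,t).
$$

Let $t=3.5$. A nonzero output multiplier with $u_3=0$ can support only $A$ and $B$, which have the same third output. If also $u_2=0$, it supports only $A$. By symmetry and Lemma A.2 below, (LA) holds. Condition (3) fails, because $y=(7,1,0.5)$ is weakly but not strongly efficient. Thus (LA) is strictly weaker than the coincidence of the two frontiers.

Now let $t=4$. The efficient frontier consists of the edges $AD$, $BD$ and $CD$. All three outputs vary along $AD$, and $u=(1,1,0)$ supports this edge. Hence (LA) fails.

Table 1 evaluates three activities with $x=1$, each dominated by the next. For $t=4$, the ordinary max SBM ranks them in exactly the wrong order.

**Table 1.** Scores and targets of the max SBM.

| $y$ | Score, $t=3.5$ | Target | Score, $t=4$ | Target |
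|---|---|---|---|---|
| $(4,1,1)$ | $4/5$ | $(7,1,1)$ | $4/5$ | $(7,1,1)$ |
| $(4,2,1)$ | $6/7$ | $(6,2,1)$ | $2/3$ | $(6,2,2)$ |
| $(4,4,1)$ | $1$ | $(4,4,1)$ | $1/2$ | $(4,4,4)$ |

## 7. Conclusion

Closest targets and monotonicity are compatible for all weights exactly on the polyhedral technologies that satisfy local assurance. Under CRS with positive data and a full-dimensional AR, this is the assumption of Hori and Sekitani (2024). The CCR set and the generic BCC set satisfy it only in trivial cases.

Two questions remain. The test in Theorem 6 uses positive observations, and we do not know the complexity of (LA) when zeros and trade-offs occur together. Theorem 5 does not cover the case $s\le2$.

## Appendix A. Proofs of Theorems 1 and 2

### A.1. Three lemmas

A variable $k$ is *blocked* at $z\in T$ if $z+\varepsilon e_k\notin T$ for all $\varepsilon>0$. Let $B(z)$ be the set of blocked variables. By (T1), $z$ is efficient if and only if $B(z)=N$. Also by (T1),

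$$
z\le z'\in T\ \Longrightarrow\ B(z)\subseteq B(z')\ \text{ and }\ z'_{B(z)}=z_{B(z)}. \tag{4}
$$

**Lemma A.1.** *If $w\ge0$ and $z\in T(w)$, then $\operatorname{supp}w\subseteq B(z)$. For each $z\in T$, equality holds for some such $w$.*

*Proof.* The first claim is immediate. The polyhedron $T-\mathbb R^N_+$ is defined by inequalities with nonnegative normals. By (T1), a point above $z$ belongs to this polyhedron if and only if it belongs to $T$. Take $w$ to be the sum of the normals that are active at $z$. ∎

Thus $\partial^s(T)$ is the union of the finitely many faces $T(w)$ with $w>0$, and it is closed. By (T2), the targets of any point form a nonempty compact set.

A set *splits along $S$* if it contains $(a_S,c_{\bar S})$ whenever it contains $a$ and $c$. Equivalently, it is the product of its projections on $S$ and $\bar S$.

**Lemma A.2.** *(LA) holds if and only if $T(w)$ splits along $S=\operatorname{supp}w$ for every $w\ge0$.*

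*Proof.* Assume (LA), and let $T(w)\neq\emptyset$. This face is pointed because $T\subseteq\Omega$. Let $\ell z\le\gamma$ be valid on $T(w)$, and let $q$ be a vertex of $T(w)$ maximizing $\ell$.

Each edge direction $g$ of $T(w)$ at $q$ satisfies $\ell g\le0$ and is supported in $S$ or in $\bar S$. Hence $\ell^Sg\le0$ and $\ell^{\bar S}g\le0$, so $q$ maximizes both $\ell^S$ and $\ell^{\bar S}$ on $T(w)$. It follows that $\ell(a_S,c_{\bar S})\le\ell q\le\gamma$ for all $a,c\in T(w)$. The valid inequality was arbitrary, so $(a_S,c_{\bar S})\in T(w)$.

Conversely, suppose that $T(w)$ splits, and let $a$ and $a+g$ be distinct points on one of its edges. The points $a+g^S$ and $a+g^{\bar S}$ lie in $T$, and their midpoint lies on the edge. Both therefore lie on the edge. Thus $g^S$ is a multiple of $g$, which means that $g^S\in\{0,g\}$. ∎

**Lemma A.3.** *Assume Theorem 1(b). Let $a,a'\in T$ satisfy $a_{\bar S}=a'_{\bar S}$ and $S\subseteq B(a)\cap B(a')$. For every $q\ge a_{\bar S}$, we have $(a_S,q)\in T$ if and only if $(a'_S,q)\in T$.*

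*Proof.* Let $b'$ be a target of $(a'_S,q)\in T$. By (b), $a$ has a target $b\le a\vee b'$, and $a'$ has a target $b''\le a'\vee b$. Then $b''_{\bar S}\le b_{\bar S}\le b'_{\bar S}$, while $b''_S=a'_S=b'_S$ by (4).

Since $b''$ is efficient, $b''=b'$. Hence $b_{\bar S}=b'_{\bar S}\ge q$, and $(a_S,q)\le b$ belongs to $T$. The converse is symmetric. ∎

### A.2. Proof of Theorem 1

We first show that, if (b) fails, there are $a\in T$ and $b'\in\partial^s(T)$ with

$$
S:=B(a)\ne N\quad\text{and}\quad b'_k<a_k\ \text{ for all }k\in\bar S. \tag{5}
$$

Let $z$ and $b'$ violate (b), and take a maximal point $c$ of $\{c\in T\mid z\le c\le z\vee b'\}$. It is inefficient, so $S=B(c)\ne N$. Maximality gives $c_k\ge b'_k$ for $k\in\bar S$. By convexity, $c+2\varepsilon\mathbf 1^{\bar S}\in T$ for some $\varepsilon>0$. Then $a=c+\varepsilon\mathbf 1^{\bar S}$ has $B(a)=S$ and satisfies (5).

**(a) ⇒ (b).** Suppose that (5) holds. Choose $w\ge0$ with support $S$ and $a\in T(w)$. The linear program

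$$
\max\{wc\mid c\in T,\ c_S\ge b'_S\}
$$

is feasible and bounded. Let $c$ be an optimal solution. By duality, $c\in T(w+\mu)$ for some $\mu\ge0$ supported in $S$.

For $t\in[0,1]$, the vector $w^t=w+t\mu$ has support $S$ and is bounded above on $T$. By Lemma A.2, $T(w^t)=X_t\times Y_t$ with nonempty $X_t\subseteq\mathbb R^S$ and $Y_t\subseteq\mathbb R^{\bar S}$.

Since $T$ has finitely many faces, $T(w^{t'})\subseteq T(w^t)$ for all $t'$ near $t$. Thus $T(w^{t'})$ is the set of maximizers of $w^{t'}$ on $X_t\times Y_t$. As $w^{t'}$ vanishes on $\bar S$, we get $Y_{t'}=Y_t$.

Hence $Y_t$ is constant on $[0,1]$, and $a_{\bar S}\in Y_0=Y_1$. Therefore $(c_S,a_{\bar S})\in T$. By (5), this point dominates $b'$ and differs from it, a contradiction.

**(b) ⇒ (a).** Let $a,c\in T(w)$ and $S=\operatorname{supp}w$. The points $(a_S,(a\wedge c)_{\bar S})$ and $(c_S,(a\wedge c)_{\bar S})$ lie in $T(w)$, so $S$ is blocked at both. Lemma A.3 with $q=c_{\bar S}$ gives $(a_S,c_{\bar S})\in T$. This point lies in $T(w)$, and Lemma A.2 applies.

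**(b) ⇒ (c) ⇒ (d).** Let $z'\le z$, let $b'$ be an optimal target of $z'$, and take $b$ from (b). For each $k$,

$$
b_k=z_k\quad\text{or}\quad z'_k\le z_k<b_k\le b'_k. \tag{6}
$$

The relative slack is $1-|b_k|/|z_k|$ for an input and $b_k/z_k-1$ for an output. Hence (6) gives $\delta(z,b)\le\delta(z',b')$ for both kinds of slack, and $F(z)\ge F(z')$. Statement (d) is a special case of (c).

**(b) ⇒ (e).** In (b) we have $|b_k-z_k|\le|b'_k-z_k|$ for all $k$. Thus $D_{p,\omega}(z)$ is attained at a target. So $1-D_{p,\omega}$ is a closest-target measure, and (c) applies.

**(d) or (e) ⇒ (b).** Under (e), every nearest efficient point $b$ to $z\in T^\circ$ satisfies $b\ge z$. Otherwise, slightly decreasing a coordinate with $z_k>b_k$ would decrease the distance. Hence $1-D_{p,\omega}$ is the closest-target measure with $\Phi=1-(\sum_k\omega_k\delta_k^p)^{1/p}$, and we can treat (d) and (e) together.

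Suppose that (5) holds. We first move this configuration to positive data. Fix $q\in T^\circ$. For $t\in(0,1]$, put $a^t=(1-t)a+tq$, and let $b^t$ be a target of $(1-t)b'+tq$. These points and their targets lie in the compact set of points of $T$ above $a\wedge b'\wedge q$.

Every limit point of $b^t$ as $t\to0$ dominates $b'$, so $b^t\to b'$. Also, for small $t$, no target of $a^t$ agrees with $a^t$ on $\bar S$. Otherwise a limit would be a target of $a$ that agrees with $a$ on $\bar S$, and also on $S$ by (4), although $a$ is inefficient.

Fix such a small $t$ with $b^t_k<a^t_k$ for all $k\in\bar S$. Put $z=a^t$ and $z'=a^t\wedge b^t$, which both lie in $T^\circ$. The vector $\delta(z',b^t)$ is supported in $S$, whereas every target of $z$ has a nonzero slack in $\bar S$.

Choose $\omega_k=\varepsilon/(m+s)$ on $S$ and $\omega_k=1/(m+s)$ on $\bar S$. As $\varepsilon\to0$, we have $F(z')\to1$. On the other hand, $\Phi$ is nonincreasing in the weights. So $F(z)$ is at most the maximum, over the targets of $z$, of the function obtained at $\varepsilon=0$. By compactness, this maximum is less than $1$. Thus (WM) fails for small $\varepsilon$. ∎

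### A.3. Proof of Theorem 2

Let $z^\nu\to z$ in $T^\circ$. The targets of $z^\nu$ are bounded, and their limit points are targets of $z$. Hence $\limsup F(z^\nu)\le F(z)$.

Let $b'$ be an optimal target of $z$. By (b), $z^\nu$ has a target $b^\nu\le z^\nu\vee b'$. Every limit point of $b^\nu$ is efficient and at most $b'$, so it equals $b'$. Hence $\liminf F(z^\nu)\ge F(z)$, which proves continuity.

Now let $z'\le z$ in $T^\natural$, let $b'$ be an optimal admitted target of $z'$, and take $b$ from (b). For relative slacks, the second alternative in (6) forces $z'_k\ne0$ because $b'$ is admitted. It then forces $z_k\ne0$, since $z_k\ge z'_k>0$ for an output and $z_k<b_k\le0$ for an input. Thus $b$ is admitted, and $\delta:=\delta(z,b)\le\delta'$ as before. This proves (WM).

For the strict inequality it suffices to exclude $\delta=\delta'$. In that case, $b$ and $b'$ arise from $z$ and $z'$ by the same coordinatewise map. This map is a translation, or a multiplication by the positive factors $1-\delta'_i$ and $1+\delta'_r$. Therefore $b\ge b'$ and $b\ne b'$, contrary to the efficiency of $b'$. ∎

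## Appendix B. Proofs of Theorems 3, 4 and 5

### B.1. Reduction to positive activities

**Lemma B.1.** *Suppose that $\operatorname{cone}(T(w)-z)$ splits along $\operatorname{supp}w$ for all $w\ge0$ and $z\in T(w)\cap\Omega^\circ$. Then (LA) holds.*

*Proof.* We verify the condition of Lemma A.2. Suppose first that $T(w)$ meets $\Omega^\circ$. We claim that

$$
T(w)=\Omega\cap\bigcap_{z\in T(w)\cap\Omega^\circ}\big(z+\operatorname{cone}(T(w)-z)\big).
$$

Indeed, join any $c\in\Omega\setminus T(w)$ to a point of $T(w)\cap\Omega^\circ$. The point $z$ of $T(w)$ nearest to $c$ on this segment lies in $\Omega^\circ$, and $c-z\notin\operatorname{cone}(T(w)-z)$. This proves the claim. Every set on the right splits, so $T(w)$ splits.

Now suppose that $T(w)\ne\emptyset$ misses $\Omega^\circ$. Let $Z$ be the set of coordinates that vanish on all of $T(w)$, and fix $q\in T^\circ$. The function

$$
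\varphi(t)=\max\{wz\mid z\in T,\ z_Z=tq_Z\}
$$

is finite and piecewise linear on $[0,1]$, and hence affine on some interval $[0,2\tau]$ with $\tau>0$. By duality, an optimal solution $z^\tau$ at $t=\tau$ maximizes $w+\nu$ on $T$ for some $\nu$ supported in $Z$. Let $M$ be this maximum.

The affine function $\varphi(t)+t\nu q$ is at most $M$ on $[0,2\tau]$ and equals $M$ at $\tau$. Hence $\varphi(0)=M$, and

$$
T(w)=\{z\in T(w+\nu)\mid z_Z=0\}.
$$

The midpoint of $z^\tau$ and a relative interior point of $T(w)$ lies in $T(w+\nu)\cap\Omega^\circ$. By (T1), $w+\nu\ge0$, so the first case applies to $w+\nu$. The supports of $w$ and $w+\nu$ agree outside $Z$. Therefore $T(w)$ splits along $\operatorname{supp}w$. ∎

### B.2. Proof of Theorem 3

**(i)** Suppose that $z\in T(w)\cap\Omega^\circ$, $w\ne0$ and $w_k=0$. For small $\varepsilon>0$, the point $z-\varepsilon e_k\in T^\circ$ is weakly but not strongly efficient. So under (3), only the supports $\emptyset$ and $N$ occur in Lemma B.1, and its hypothesis is trivial.

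**(ii)** Assume (2), and let $z\in\partial^w(T)\cap\Omega^\circ$. By convexity $B(z)\ne\emptyset$, so $z\in T(w)$ for some nonzero $w=(v,u)\ge0$. As $z\in\Omega^\circ$, it also maximizes $w$ on the cone $\tilde T$. Hence $w\in V\times U$ and $vx=uy$.

Both $v$ and $u$ are therefore nonzero, so $w>0$ and $z$ is efficient. This proves (2) ⇒ (3), without using the assumption on interiors. Part (i) gives (3) ⇒ (LA).

Assume (LA), and take nonzero $v\in V$ and $u\in U$. Scale $u$ so that $\max_j(uy_j-vx_j)=0$. The polar cone of $\tilde T$ has nonempty interior, so $\tilde T$ is pointed. Its face exposed by $w=(v,u)$ contains a DMU and is generated by extreme rays, each spanned by a generator in (1).

Take a positive $\bar u\in U$. We have $\bar uy>0$ at the DMUs and $\bar uy\le0$ at all other generators. So one of those extreme rays is spanned by a DMU. It is an edge of $T$ whose direction has full support, and (LA) gives $w>0$. This is (2).

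**(iii)** If one DMU dominates the others, all edges are parallel to coordinate axes, and (LA) holds.

Conversely, assume (LA). Let $\Sigma$ be the set of nonzero $w\ge0$ with a zero entry. It is connected because $m+s\ge3$. If some $w\in\Sigma$ were maximized at two vertices of $\tilde T$, its face would contain an edge joining two DMUs. This would be an edge of $T$ whose direction has full support, contrary to (LA).

So each $w\in\Sigma$ has a unique maximizing vertex. This vertex is locally constant in $w$, and hence constant on $\Sigma$. It maximizes every $e_k$, so it dominates all DMUs. ∎

### B.3. Proof of Theorem 4

Under CRS, (2) implies (LA) by the preceding proof, and Theorem 1 gives (WM). It remains to construct the violations.

Let $I$ and $J$ be the sets of inputs and outputs in some order, with multiplier cones $W_I$ and $W_J$. Under CRS, where (2) fails, choose the order so that some nonzero $w_I\in W_I$ has a zero entry. Under VRS, take $w_I=0$. Let $Z\subseteq I$ be the nonempty set on which $w_I$ vanishes.

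Since $\dim W_J\ge2$, there are positive, nonproportional $w_J,\bar w_J\in W_J$. Choose $h$ supported in $J$ with $w_Jh_J=0$ and $\bar w_Jh_J=1$. For small $\eta>0$, put

$$
a=(-\mathbf 1,\mathbf 1),\qquad z=a-\tfrac12\mathbf 1^Z,\qquad b=z+\eta h .
$$

The two DMUs are $a$ and $b$. Under CRS, scale $w_J$ so that $w=(w_I,w_J)$ satisfies $wa=0$.

Since $wa=wb=wz$, we have $z\in T(w)$. Every target $c$ of $z$ therefore agrees with $a$ outside $Z$. As $c$ is efficient, $c_k\ge a_k$ for some $k\in Z$, and then $\delta_k\ge1/3$. Thus

$$
F(z)\le\max_k\Phi(e_k/3)<1,
$$

and this bound is independent of $\eta$.

We next show that $b$ is efficient. Take a positive $\hat w_I\in W_I$, and let $w^\varepsilon=(w_I+\varepsilon\hat w_I,\ \kappa\bar w_J)$. Under VRS, set $\kappa=1$. Under CRS, determine $\kappa$ by $w^\varepsilon b=0$; it has a positive limit as $\varepsilon\to0$ because $w_I\ne0$. For small $\varepsilon>0$,

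$$
w^\varepsilon(b-a)=\kappa\eta-\frac\varepsilon2\sum_{k\in Z}\hat w_k>0 .
$$

Hence $b$ maximizes the positive vector $w^\varepsilon$ on $T$.

So $b$ is a target of $z'=z\wedge b$, with slacks of order $\eta$. As $\eta\to0$ we get $F(z')\to1$, although $z'\le z$. ∎

### B.4. Proof of Theorem 5

Scale the DMUs so that $x_{1j}=1$. A target $(x^*,y^*)$ of $(x,y)$ has the score

$$
\frac sm\cdot\frac{\sum_ix_i^*/x_i}{\sum_ry_r^*/y_r}. \tag{7}
$$

If only one DMU is efficient, all targets are multiples of it. Then (7) does not depend on the target and is monotonic in $(-x,y)$.

For $r\le3$, let DMU $j(r)$ have the largest $r$th output. A point of $T$ with $x_1\le1$ and $y_r\ge y_{r,j(r)}$ must have $\lambda=e_{j(r)}$ in (1). So DMU $j(r)$ is efficient, and it is the only target of such a point.

Suppose that at least two DMUs are efficient. We claim that there are distinct $r,r'\le3$ and an efficient DMU $l$ with $y_{r'l}<y_{r',j(r)}$. Otherwise $j(1)$ and $j(2)$ would both minimize the third output among the efficient DMUs, so $j(1)=j(2)$. This DMU would both minimize and maximize the second output among them, which is impossible.

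Define $z$ by $x=(1,1/\varepsilon,\dots,1/\varepsilon)$, $y_r=y_{r,j(r)}$, $y_{r'}=\varepsilon$, and $y_k=\min_jy_{kj}$ for the other outputs. Obtain $z'$ by lowering $y_r$ to $y_{rl}$. For small $\varepsilon$, DMU $j(r)$ is the only target of $z$, and DMU $l$ is a target of $z'$. By (7),

$$
\lim_{\varepsilon\to0}\frac{F(z)}\varepsilon=\frac{s}{m\,y_{r',j(r)}}<\frac{s}{m\,y_{r'l}}\le\liminf_{\varepsilon\to0}\frac{F(z')}\varepsilon .
$$

Thus (WM) fails. ∎

## Appendix C. Proofs of Theorems 6, 7 and 8

### C.1. Proof of Theorem 6(i)

Assume (LA), and fix $j$ and $g\in G_j$. Let

$$
H=\{h\in C_j\mid wh=0\text{ for all }w\in W_{j,g}\}.
$$

Take $h\in H$ and $w\in W_{j,g}$ with support $S$. Since $z_j\in\Omega^\circ$, both $z_j$ and $z_j+\varepsilon h$ lie in $T(w)$ for small $\varepsilon$. By Lemma A.2, $h^S$ and $h^{\bar S}$ lie in $C_j$.

Every vector of $W_{j,g}$ is nonpositive on $C_j$, so both parts lie in $H$. Each class $L$ is an intersection of such supports and their complements. Starting from $g\in H$ and iterating gives $g^L\in C_j$.

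Conversely, assume that the test is passed. Let $z\in T(w)\cap\Omega^\circ$ and $S=\operatorname{supp}w$. A representation of $z$ in (1) has some $\lambda_j>0$. Under CRS with an AR, this holds because $\lambda=0$ would give $\bar uy\le0$ for a positive $\bar u\in U$.

Put $h=z-z_j$. Then $z\pm\varepsilon h\in T$ for small $\varepsilon$, so $wh=0$ and $\operatorname{cone}(T-z)=C_j-\mathbb R_+h$. In particular, $w$ is nonpositive on $C_j$, and

$$
\operatorname{cone}(T(w)-z)=C'-\mathbb R_+h,\qquad C'=\{g\in C_j\mid wg=0\}.
$$

The cone $C'$ is generated by the generators of $C_j$ that are orthogonal to $w$. For such a $g\in G_j$, we have $w\in W_{j,g}$, so $S$ is a union of $(j,g)$-classes. Hence $g^S,g^{\bar S}\in C'$. The same is trivially true for the generators $-e_k$, so $C'$ splits along $S$.

Since $h\in C'$, $-h^S=h^{\bar S}-h$ and $-h^{\bar S}=h^S-h$, the cone $C'-\mathbb R_+h$ also splits. Lemma B.1 gives (LA).

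For each pair $(j,g)$, the classes are found by testing the feasibility of $w\in W_{j,g}$, $w_k=0$, $w_l=1$ for all $k\ne l$. At most $m+s$ further programs test whether $g^L\in C_j$. This makes at most $(m+s)^2$ programs per pair, and $|G_j|\le n+K+2$. ∎

### C.2. Proof of Theorem 6(ii)

We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $c_1,\dots,c_\ell$ with sum $M$, it asks whether $c\sigma=0$ for some $\sigma\in\{\pm1\}^\ell$.

Let $\Pi\subseteq\mathbb R^{\ell+2}_{++}$ be the image of $[-1,1]^\ell$ under the injective affine map

$$
\sigma\mapsto\Big(\frac{3+\sigma_1}8,\dots,\frac{3+\sigma_\ell}8,\ 1+\frac{2c\sigma-1}{4M},\ 1-\frac{2c\sigma+1}{4M}\Big).
$$

A partition exists if and only if some vertex $\rho$ of $\Pi$ has $\|\rho\|_\infty<1$.

Take VRS, one input, $\ell+4$ outputs and the single DMU $(x;y)=(1;\mathbf 1)$. Let $U$ be generated by $(1,1,0)$ and the vectors $(0,1,\rho)$ with $\rho\in\Pi$. It has a description by $O(\ell)$ inequalities, namely $u_1\ge0$ and $(u_2-u_1,u_3,\dots,u_{\ell+4})\in\operatorname{cone}(\{1\}\times\Pi)$.

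Write $y-\mathbf 1=(\alpha,\beta,q)$ and $f(q)=-\max_\rho\rho q$, where $\rho$ ranges over the vertices of $\Pi$. Then $T$ is given by

$$
x\ge1,\quad y\ge0,\quad \alpha+\beta\le0,\quad \beta\le f(q).
$$

Its efficient points are those with $x=1$ and $\beta=-\alpha=f(q)$.

Consider the targets with a given value $\beta^*\in[\beta,\min\{-\alpha,f(q)\}]$. Their slacks in $x,\alpha,\beta$ sum to $x-1-\alpha-\beta$. The least possible sum of slacks in $q$ is

$$
\min_\rho\frac{-\beta^*-\rho q}{\|\rho\|_\infty}.
$$

This is a lower bound because some vertex is active at the target. It is attained by increasing the coordinate in which a minimizing $\rho$ is largest.

The largest $\beta^*$ is therefore optimal, and

$$
1-F=x-1-\alpha-\beta+\max\Big\{0,\ \min_\rho\frac{\alpha-\rho q}{\|\rho\|_\infty}\Big\}.
$$

If all vertices have $\|\rho\|_\infty\ge1$, this expression is increasing in $x$ and nonincreasing in every output. So (WM) holds.

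Otherwise, let $\|\rho\|_\infty<1$, and choose a small $q$ for which $\rho$ is the unique maximizer of $\rho q$ on $\Pi$. Take $x=1$, $\beta=-1/2$, and $\alpha$ slightly above $\rho q$. These points lie in $T^\circ$, and the slope of $1-F$ in $\alpha$ is $-1+1/\|\rho\|_\infty>0$. So (WM) fails. ∎

### C.3. Proof of Theorem 7

After the variables in a set $S$ have been improved, the current point agrees with $z$ on $\bar S$, and $S$ is blocked there by (4). Taking $S=N$ shows that sequential targets are efficient. By Lemma A.3, the next improvement does not depend on the order within $S$. There are $(m+s)2^{m+s-1}$ pairs $(S,k)$ with $k\notin S$, and each requires one linear program.

**Claim.** *For every $z\in T$ and $c>0$, the minimum of $cb$ over the targets of $z$ is attained at a sequential target.*

We use induction on the number of unblocked variables. If there are none, the claim is trivial.

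Otherwise, call $(b,S)$ *good* if $b$ is a minimizing target, $\emptyset\ne S\subseteq N\setminus B(z)$, and $S$ is blocked at $(b_S,z_{\bar S})$. Any minimizing target is good with $S=N\setminus B(z)$. Choose a good pair with $|S|$ smallest, and consider the $|S|$-dimensional polytope

$$
X=\{\xi\in\mathbb R^S\mid\xi\ge z_S,\ (\xi,z_{\bar S})\in T\}.
$$

A point $\xi\in X$ is maximal if and only if $S$ is blocked at $(\xi,z_{\bar S})$. For each such $\xi$, Lemma A.3 and (4) show that $(\xi,b_{\bar S})$ lies in $T$ and has all variables blocked. It is therefore a target of $z$.

Hence $b_S$ minimizes $c_S\xi$ over the maximal points of $X$. These points form a union of faces, so we may assume that $b_S$ is a vertex of $X$.

Suppose that $|S|\ge2$. If $b_k=z_k$ for some $k\in S$, then $(b,S\setminus\{k\})$ is good, contrary to the choice of $S$. Thus $b_S>z_S$, and every facet of $X$ through $b_S$ has a nonnegative normal.

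If such a normal had support $S'\subsetneq S$, then $(b_{S'},z_{S\setminus S'})$ would lie on the same facet, and $(b,S')$ would be good. So all these normals are positive, and the facets through $b_S$ consist of maximal points.

Since $|S|\ge2$, every edge of $X$ at $b_S$ lies in one of these facets. Thus $c_S\xi$ does not decrease along any such edge, and $b_S$ minimizes it on all of $X$. This contradicts $z_S\in X$ and $z_S<b_S$.

Therefore $S=\{k\}$, and $z^1=(b_k,z_{\bar S})$ is obtained from $z$ by improving $k$ as far as possible. The point $b$ is a target of $z^1$, and every target of $z^1$ is a target of $z$. By induction, a sequential target of $z^1$ attains the minimum. Moving $k$ to the front of its ordering makes it a sequential target of $z$. This proves the claim.

By the claim, every target dominates a convex combination of sequential targets. Otherwise some $c\ge0$ would strictly separate it from these finitely many points, and $c$ could be perturbed to be positive. Finally, $\delta(z,\cdot)$ is affine and increasing, while $\Phi$ is nonincreasing and quasi-convex. So no target scores higher than the best sequential target. ∎

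### C.4. Proof of Theorem 8

Take a directed graph without loops and with arc set $\mathcal A$. Introduce one output for each node and one for each arc. For each arc $\gamma=(i,j)$, impose

$$
u_i\le u_\gamma,\qquad 2u_j\le u_\gamma .
$$

The corresponding trade-offs are $e_i-e_\gamma$ and $2e_j-e_\gamma$. Use VRS and the single DMU $(x;y)=(1;2\cdot\mathbf 1)$.

Each trade-off $g$ has two nonzero entries of opposite signs, and the equation $wg=0$ puts them in the same class. Hence $g^L\in\{0,g\}$, and (LA) holds by Theorem 6(i).

Evaluate the activity with $x=1$, node outputs $2$ and arc outputs $1$. Every target has $x^*=1$ and

$$
y^*=2\cdot\mathbf 1+\sum_{\gamma=(i,j)}\big(\alpha_\gamma(e_i-e_\gamma)+\beta_\gamma(2e_j-e_\gamma)\big),\qquad\alpha_\gamma,\beta_\gamma\ge0,\quad \alpha_\gamma+\beta_\gamma\le1 .
$$

Its relative slacks sum to $|\mathcal A|-\frac12\sum_\gamma\alpha_\gamma$.

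The target maximizes some positive $u\in U$, so $\alpha_\gamma>0$ implies $u_i=u_\gamma\ge2u_j>u_j$. The arcs with $\alpha_\gamma>0$ therefore form an acyclic set. Hence $\sum_\gamma\alpha_\gamma\le M$, where $M$ is the largest size of an acyclic arc set.

Conversely, take a largest acyclic arc set and number the nodes $1,2,\dots$ in a topological order for it. Put $u_i=2^{-i}$, with $u_\gamma=u_i$ for its arcs $\gamma=(i,j)$ and $u_\gamma=1$ for the other arcs. This positive $u\in U$ supports the point with $\alpha_\gamma=1$ on the acyclic set and all other coefficients zero. That point is a target, so

$$
F=\frac{s}{s+|\mathcal A|-M/2}.
$$

The score thus determines the size $|\mathcal A|-M$ of a minimum feedback arc set, which is NP-hard to compute (Karp, 1972). Karp's reduction from vertex cover has linear size. Under the exponential time hypothesis, vertex cover has no algorithm that is subexponential in the number of vertices plus edges (Impagliazzo et al., 2001). Since $s$ is the number of nodes plus arcs, the second assertion follows. ∎
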